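# The BFGS method with exact line searches can fail while its matrices grow as slowly as the theory allows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the matrices $B_k$ and their inverses can grow when the BFGS method fails on a smooth non-convex function with bounded level sets in three or more variables. Let $M_k$ be a positive nondecreasing sequence. When every line search finds a global minimizer, failure with $\|B_k\|,\|B_k^{-1}\|=O(M_k)$ is possible if and only if $\sum M_k^{-2}<\infty$. When the searches must also satisfy the Wolfe conditions, with any prescribed constants, it is possible if and only if $\sum M_k^{-1}<\infty$.

## 1. Introduction

The BFGS method minimizes a function $f$ through the iteration

$$s_k=x_{k+1}-x_k=-\alpha_kH_kg_k,\qquad H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k},\tag{1}$$

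where $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$, $\alpha_k>0$ and $H_k=B_k^{-1}$ is positive definite. We write $\delta_k=-s_k^Tg_k$, and say that the method *fails* if it runs forever with $\inf\|g_k\|>0$. A line search is *global* if $\alpha_k$ minimizes $f$ along the search ray. It satisfies the *Wolfe conditions* with constants $0<\sigma_1<\sigma_2<1$ if $f(x_k)-f(x_{k+1})\ge\sigma_1\delta_k$ and $s_k^Tg_{k+1}\ge-\sigma_2\delta_k$.

Powell [10] proved that Wolfe searches do not fail on smooth convex functions with bounded level sets. Without convexity there are the planar counterexamples of Powell [11] and Dai [1], and Mascarenhas [6] showed that global searches can fail in three variables. Later examples added convexity along the search lines, bounded level sets, unit steps, a polynomial objective, or arbitrary Wolfe constants [2, 3, 7, 8].

In all these examples $\delta_k$ decays geometrically while the steps do not shrink to zero. Since $\|H_{k+1}\|\ge\|s_k\|^2/s_k^Ty_k$, the matrices blow up exponentially. Mascarenhas points out in [6] that both $B_k$ and $H_k$ are unbounded in his example, and in [8] he cites unbounded matrices as a reason why such examples would not work on a computer. It is natural to ask how much of this growth is needed. Must a failing run become ill conditioned quickly?

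We show that it need not, and we find the exact threshold.

**Theorem 1.** *Let $M_k$ be a positive nondecreasing sequence.*

*(a) If $\sum M_k^{-2}<\infty$, there are a function $f\in C^\infty(\mathbb R^3)$ with bounded level sets and a point $x_0$ for which the BFGS method with $B_0=I$ and global searches fails, and*

$$\|B_k\|+\|H_k\|=o(M_k).$$

*Moreover, $x_{k+1}$ is the only global minimizer of $f$ on the whole line through $x_k$ and $x_{k+1}$, and the $\alpha_k$ stay in a compact subset of $(0,\infty)$.*

*(b) If $\sum M_k^{-1}<\infty$ and $0<\sigma_1<\sigma_2$, then $f$ and $x_0$ can be chosen so that, in addition, for all $k$,*

$$\sigma_1\delta_k\le f(x_k)-f(x_{k+1})\le\sigma_2\delta_k.\tag{2}$$

Global searches give $s_k^Tg_{k+1}=0$, so (2) covers the Wolfe and Goldstein conditions with any constants. Adding squares of new variables extends the examples to every dimension $n\ge3$. Neither summability hypothesis can be weakened, even if only one of the two matrices is to be controlled:

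**Theorem 2.** *Let $f\in C^2(\mathbb R^n)$ have a bounded level set $\{f\le f(x_0)\}$ and let $M_k$ be positive and nondecreasing. Suppose that the BFGS method fails and $\min\{\|B_k\|,\|H_k\|\}=O(M_k)$. If the searches are global, then $\sum M_k^{-2}<\infty$. If they satisfy the Wolfe conditions, then $\sum M_k^{-1}<\infty$.*

For the condition number $\kappa_k=\|B_k\|\|H_k\|$, with smooth objectives, bounded level sets and $n\ge3$, the two theorems give:

| Line search | No failure if | Failure is possible, for every $\eta>0$, with |
|---|---|---|
| Global | $\kappa_k=O(k\log k)$ | $\kappa_k=O(k\log^{1+\eta}k)$ |
| Wolfe | $\kappa_k=O(k^2\log^2k)$ | $\kappa_k=O(k^2\log^{2+\eta}k)$ |

The main result is Theorem 1. Theorem 2 is a short extension of Powell's trace and determinant argument [10], and the upper left entry of the table also follows from Zoutendijk's classical estimate (see [9]). Theorem 1 thus shows that this estimate, which ignores how the matrices are produced, gives the right threshold for BFGS with global searches. The series $\sum M_k^{-1}$ plays a similar role for trust region methods [12, 13].

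We borrow three ideas from [6]: iterates that approach the vertices of a horizontal polygon, matrices that are sums of three terms of rank one, and an objective assembled from local pieces by cutoff functions. A slowly drifting orbit also appears in the recent counterexample [5] for the DFP method.

Here is the idea of our example. Write points as $x=(r,v,z)$, with $z$ vertical. The iterates approach a centrally symmetric polygon with 22 vertices in the plane $z=0$. In each half lap the function decreases by only a tiny fraction of its value, so all vertices must move down through the level sets in step with each other. We achieve this by imitating the function $z/r$, whose level sets are planes turning about a fixed axis. The price is a constraint: the vertical component of the gradient must be almost $1/r$ at every iterate.

We now state the three stages of the construction. An *exact run* is a list of points $x_k$, vectors $g_k$ and positive definite matrices $H_k$ satisfying (1), $\delta_k>0$ and $s_k^Tg_{k+1}=0$. No function is involved yet. A matrix is *adapted* to a basis $(S,A,K)$ of $\mathbb R^3$ if it is a combination of $SS^T$, $AA^T$ and $KK^T$ with positive coefficients. The first stage produces an adjustable half lap.

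**Theorem 3.** *Let $J$ be either $\{0\}$ or a nonempty open interval in $(0,\infty)$. There are $\tau_*\ge0$, a basis $(S_0,A_0,K_0)$, and smooth functions $\hat x_j=(r_j,v_j,z_j)$ and $\hat g_j$, $0\le j\le11$, of $\pi=(\lambda,\tau,\omega_1,\dots,\omega_{10})$ near $\pi_*=(1,\tau_*,0,\dots,0)$, with the following properties. Stars denote values at $\pi_*$.*

*(i) $\hat x_0=(1,0,0)$, $\hat g_0=(0,0,1)$ and $\hat g_{11}=-(\tau,0,1)$. The vertical component $a_j$ of $\hat g_j$ satisfies $a_jr_j=1+\omega_j$, where $\omega_0=\omega_{11}=0$.*

*(ii) For every $\hat H_0$ adapted to $(S_0,A_0,K_0)$, these data and the updated matrices $\hat H_j$ form an exact run. The matrix $\hat H_{11}$ is a continuous function of $\pi$ alone, and $U^{-1}\hat H_{11}U^{-T}$ is adapted to $(S_0,A_0,K_0)$, where $U(r,v,z)=(r,v,\lambda z-\tau r)$.*

*(iii) $\tau_*/\Delta\in J$, where $\Delta=\delta_0^*+\dots+\delta_{10}^*$.*

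*(iv) Put $V_j=(r_j^*,\,v_j^*-v_{11}^*/2,\,0)$, so that $V_{11}=-V_0$. The 22 points $\pm V_0,\dots,\pm V_{10}$ are distinct, and the line through $V_j$ and $V_{j+1}$ contains no other of them.*

The second stage chains infinitely many half laps, placing the iterates on smooth curves that carry consistent function values.

**Theorem 4.** *Assume the hypothesis of Theorem 1(a) and take $J=\{0\}$, or that of Theorem 1(b) and take $J=(\sigma_1,\sigma_2)$. For $0\le j\le10$ there are $C^\infty$ functions $X_j,\Gamma_j,F_j$ of $z$ near $0$, with values in $\mathbb R^3,\mathbb R^3,\mathbb R$, such that $X_j(z)$ has vertical component $z$ and*

$$X_j(0)=V_j,\qquad\Gamma_j(0)\ne0,\qquad F_j(0)=0,\qquad F_j'=\Gamma_j^TX_j'.\tag{3}$$

*There are also numbers $z_{ij}$, tending to $0$ as $i\to\infty$, and an exact run, defined for all large $k=11i+j$, with*

$$x_k=(-1)^iX_j(z_{ij}),\qquad g_k=(-1)^i\Gamma_j(z_{ij}),\qquad\|B_k\|+\|H_k\|=o(M_i).$$

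*Its step lengths $\alpha_k$ stay in a compact subset of $(0,\infty)$. The numbers $f_k=F_j(z_{ij})$ satisfy*

$$\liminf\,(f_k-f_{k+1})/\delta_k^2>0,\tag{4}$$

*and in case (b) the ratio $(f_k-f_{k+1})/\delta_k$ has a limit in $J$.*

The third stage defines the objective. Take disjoint closed balls $\pm O_j$ centered at $\pm V_j$, so small that the line through any side of the polygon meets only the two balls at the ends of that side, and that the function

$$Q_j(x)=F_j(z)+\Gamma_j(z)^T\big(x-X_j(z)\big)+C\,\|x-X_j(z)\|^2\tag{5}$$

is defined near $O_j$. Let $\psi_j:\mathbb R^3\to[0,1]$ be smooth, supported in $O_j$ and equal to $1$ near $V_j$. Put $\psi(x)=\sum_j(\psi_j(x)+\psi_j(-x))$ and

$$f(x)=\sum_{j=0}^{10}\big(\psi_j(x)Q_j(x)+\psi_j(-x)Q_j(-x)\big)+(1-\psi(x))(1+\|x\|^2).\tag{6}$$

**Theorem 5.** *If the constant $C$ is large enough, then for all large $k$ we have $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, and $x_{k+1}$ is the only global minimizer of $f$ on the line through $x_k$ and $x_{k+1}$.*

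Section 2 proves Theorem 3 and Section 3 proves the other theorems. Everything concerns exact arithmetic, and we make no claim about stability under rounding. As in [6], our searches pass over an earlier local minimizer on their way to the global one, so the examples do not apply to searches that stop at the first minimizer.

## 2. Algebra

We first describe single steps, then combine eleven of them, and finally prove Theorem 3.

**Lemma 1.** *Let $H$ be adapted to $(S,A,K)$. Let $g$ be orthogonal to $A,K$, let $g_+$ be orthogonal to $S,K$, and let $s$ be a multiple of $S$ with $\delta=-s^Tg>0$. Let $S_+$ be a nonzero vector in $\operatorname{span}(S,A)$ orthogonal to $y=g_+-g$. Then $s=-\alpha Hg$ with $\alpha>0$, and the updated matrix $H_+$ is adapted to $(S_+,S,K)$. Its $S$ term is $ss^T/\delta$, its $K$ term is that of $H$, and its $S_+$ term depends on $H$ only through the $A$ term.*

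*Proof.* The vector $Hg$ is a nonzero multiple of $S$, so $s=-\alpha Hg$ with $\alpha=\delta/g^THg$. We have $y^Ts=\delta$ and $y^TK=0$. Hence $I-sy^T/\delta$ annihilates $S$, fixes $K$, and maps $A$ to a nonzero multiple of $S_+$. Now use (1). ∎

**Ordinary steps.** Identify the direction $(1,m,w)$ with the point $(m,w)$ of an auxiliary plane, and call $m$ its *slope*. A vector $g$ with vertical component $a\ne0$ defines an affine function $G$ by

$$g^T(1,m,w)=a\,(w-G(m)).$$

Suppose that $S,A,K$ are normalized in this way and have distinct slopes $m_S,m_A,m_K$. Let $P$ be the parabola through the three points and $\Omega$ its leading coefficient. In Lemma 1, $G$ is the line through $A,K$ and $G_+$ is the line through $S,K$. Thus $G=P-\Omega(m-m_A)(m-m_K)$ and $G_+=P-\Omega(m-m_S)(m-m_K)$, which gives

$$G_+(m)-G(m)=\Omega(m_S-m_A)(m-m_K).\tag{7}$$

Choose a new slope $m_+$, and let $S_+=(m_+,w_+)$ lie on the line through $S$ and $A$. Then

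$$w_+-G(m_+)=\Omega(m_+-m_A)(m_S-m_K),\qquad w_+-G_+(m_+)=\Omega(m_+-m_S)(m_A-m_K).$$

The condition $y^TS_+=0$ determines $\rho=a/a_+$, and the second identity determines the coefficient $\Omega_+$ of the new basis:

$$\rho=\frac{(m_+-m_S)(m_A-m_K)}{(m_+-m_A)(m_S-m_K)},\qquad\Omega_+=\Omega\,\frac{m_A-m_K}{m_+-m_K}.\tag{8}$$

We impose $r=1/a$ at both ends of the step, so $r_+=\rho r$ and $s=(r_+-r)S$. It follows that

$$\delta=(1-\rho)\,\Omega(m_S-m_A)(m_S-m_K)=\Omega(m_S-m_A)^2\,\frac{m_+-m_K}{m_+-m_A}.\tag{9}$$

If $\Omega>0$ and $m_A$ lies strictly between $m_K$ and $m_+$, then $\delta>0$ and $\Omega_+>0$.

We also allow $m_+=\infty$, meaning that the new direction is $W=(S-A)/(m_S-m_A)$, whose horizontal part is $(0,1)$. Here $g^TW=a\Omega(m_S-m_K)$ and $g_+^TW=a_+\Omega(m_A-m_K)$, so

$$\rho=\frac{m_A-m_K}{m_S-m_K},\qquad\delta=\Omega(m_S-m_A)^2.\tag{10}$$

**Transverse steps.** Keep the notation of a step with $m_+=\infty$ and $\Omega>0$. We follow it by a *transverse* step $\Lambda W$, applying Lemma 1 to the basis $(W,K,S)$. The next gradient $g_{++}$ is orthogonal to $W$ and $S$, and we give it the same vertical component as $g_+$. Then $g_{++}-g_+$ is orthogonal to $S$ and to $e_z=(0,0,1)$. Therefore the next direction is

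$$K+(m_S-m_K)W=S-he_z,\qquad h=\Omega(m_K-m_A)(m_S-m_K),\tag{11}$$

and

$$G_{++}(m)-G_+(m)=\Omega(m_A-m_K)(m-m_S).\tag{12}$$

We call $h$ the *gap*. The relation $r=1/a$ survives for every $\Lambda$, and we use this freedom to change basis.

The value of $\delta$ for the transverse step is $\delta_+=-\Lambda a_+\Omega(m_A-m_K)$. By Lemma 1, the two terms of the new matrix that lie in the plane $g_{++}^\perp$ are

$$\frac{(r_+-r)^2}{\delta}SS^T+\frac{\Lambda^2}{\delta_+}WW^T.\tag{13}$$

Given $\mu'<0<\mu$, consider the basis $S+\mu W$, $S+\mu'W$ of this plane. The matrix (13) is diagonal in it when the ratio of the second coefficient to the first is $|\mu\mu'|$. By (10), this holds for

$$\Lambda=-\frac{|\mu\mu'|\,r_+}{m_A-m_K},\qquad\text{and then}\qquad\delta_+=|\mu\mu'|\,\Omega>0.\tag{14}$$

After the transverse step the matrix is therefore adapted to $S-he_z$ and two directions on the line $G_{++}$, whose slopes $m_S+\mu$ and $m_S+\mu'$ we may prescribe.

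**The half lap.** We start from $\hat x_0=(1,0,0)$, $\hat g_0=e_z$ and

$$S_0=(1,0,-1),\qquad A_0=(1,b_1,0),\qquad K_0=(1,-1,0).$$

Steps 0–5 form the first piece and steps 6–10 the second. Steps 5 and 10 are transverse. The parameters satisfy

$$0<b_1<c_1<u,\quad0<p_1<c_1,\quad q_1>1;\qquad0<b_2<c_2<p_2,\quad q_2>1.\tag{15}$$

In the second piece we use local slopes: the local slope $m$ stands for the true slope $u+\ell m$, where $\ell=u/q_2$. Formulas (7)–(10), (12) and the formula for $h$ hold in local slopes too, provided $\Omega$ is computed in them.

The table lists the ordinary steps. The letters $b,c,p,q$ carry the index of the piece, $h$ is the gap at the start of the piece ($h=1$ for the first), and

$$\beta=\frac{c(b+1)}{c-b},\qquad\Theta=\frac{h(b+1)}b.$$

| Step | $m_S,\,m_A,\,m_K$ | $m_+$ | $\Omega$ | $\rho$ | $\delta/\Omega$ |
|---|---|---|---|---|---|
| 0, 6 | $0,\,b,\,-1$ | $c$ | $h/b$ | $\beta$ | $b(\beta-1)$ |
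| 1, 7 | $c,\,0,\,-1$ | $p$ | $\frac{\Theta}{c+1}$ | $\frac{p-c}{p(c+1)}$ | $\frac{c^2(p+1)}p$ |
| 2, 8 | $p,\,-1,\,c$ | $-q$ | $\frac{\Theta}{(c+1)(p+1)}$ | $\frac{(q+p)(c+1)}{(q-1)(c-p)}$ | $\frac{(p+1)^2(q+c)}{q-1}$ |
| 3 | $-q,\,c,\,p$ | $u$ | $\frac{\Theta}{(p+1)(q+c)}$ | $-\frac{(u+q)(c-p)}{(u-c)(q+p)}$ | $\frac{(q+c)^2(u-p)}{u-c}$ |
| 4 | $u,\,-q,\,p$ | $\infty$ | $\frac{\Theta(c-p)}{(p+1)(q+c)(u-p)}$ | $-\frac{q+p}{u-p}$ | $(u+q)^2$ |
| 9 | $-q,\,p,\,c$ | $\infty$ | $\frac{\Theta}{(p+1)(q+c)}$ | $-\frac{p-c}{q+c}$ | $(q+p)^2$ |

In step 5 we take $(\mu,\mu')=(\ell b_2,-\ell)$, which produces the basis needed for step 6. In step 10 we take $(\mu,\mu')=(b_1,-1)$, which restores the true slopes $0,b_1,-1$. By (14),

$$\Lambda_5=\frac{\ell^2b_2r_5}{q_1+p_1},\qquad\Lambda_{10}=\frac{-b_1r_{10}}{\ell(p_2-c_2)},\qquad\delta_5=\ell^2b_2\Omega_4,\qquad\delta_{10}=\frac{b_1\Omega_9}{\ell^2}.\tag{16}$$

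Under (15) all the $\delta_j$ and both new gaps are positive, so we have an exact run.

By the table and (11), piece $i$ multiplies $r$ by $R_i$ and the gap by $\lambda_i$. With the indices omitted on the right,

$$R_1=-\frac{\beta(c-p)(q+p)(u+q)}{p(q-1)(u-c)(u-p)},\qquad\lambda_1=\frac{\beta}{\beta-1}\,\frac{(c+1)(c-p)(q+p)}{c(p+1)(q+c)},\tag{17}$$

$$R_2=\frac{\beta(p-c)(q+p)}{p(q-1)(q+c)},\qquad\lambda_2=\frac{(b+1)(p-c)}{b(p+1)}=\frac{\beta}{\beta-1}\,\frac{(c+1)(p-c)}{c(p+1)}.\tag{18}$$

We also need the total change of $G$. By (7), the first three steps of a piece add $h(m-b)/b$. By (7) and (12), steps 3–5 add $\Omega_3(q+p)(c-m)$, and steps 9–10 add $\Theta(p-m)/(p+1)$. Hence the first piece adds $\gamma_0-\gamma_1m$ and the second adds $\gamma_2(m+1)$ in local slopes, where

$$Y=\frac{(c_1-p_1)(q_1-1)}{c_1(p_1+1)(q_1+c_1)},\quad\gamma_0=\frac{1+\beta_1Yc_1}{\beta_1-1},\quad\gamma_1=\frac{\beta_1Y-1}{\beta_1-1},\quad\gamma_2=\frac{\lambda_1(p_2-b_2)}{b_2(p_2+1)}.$$

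The half lap thus ends with $1/a_{11}=R$, gap $\lambda$ and $G_{11}(m)=-\tau+\zeta m$, for

$$R=R_1R_2,\qquad\lambda=\lambda_1\lambda_2,\qquad\zeta=\gamma_2q_2/u-\gamma_1,\qquad\tau=\gamma_2(q_2-1)-\gamma_0.\tag{19}$$

Call the half lap *balanced* if $R=-1$, $\lambda=1$ and $\zeta=0$. Call a balanced half lap *good* if its polygon satisfies (iv) of Theorem 3 and the Jacobian of $(R,\lambda,\zeta,\tau)$ with respect to $(b_2,c_2,p_2,q_2)$ is nonsingular, the other five parameters being fixed.

**Lemma 2.** *There is a good half lap with $\tau=0$.*

*Proof.* Take

$$(b_1,c_1,p_1,q_1,u)=\Big(\frac43,2,1,7,56\Big),\qquad(b_2,c_2,p_2,q_2)=\Big(\frac{7p}{9p+16},\frac{7p}{16},p,\frac{14}9\Big),\tag{20}$$

with $p>0$. Then (15) holds and

$$\ell=36,\quad\beta_1=7,\quad Y=\tfrac16,\quad\lambda_1=\tfrac79,\quad\lambda_2=\tfrac97,\quad\gamma_0=\tfrac59,\quad\gamma_1=\tfrac1{36},\quad\gamma_2=1.$$

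So $\lambda=1$ and $\zeta=\tau=0$. Furthermore,

$$R_1=-\frac{98}{495},\qquad R_2=\frac{144(p+1)(9p+14)}{35p(9p+32)}.$$

Clearing denominators in $R=-1$ gives $459p^2+3648p-3136=0$. We take its positive root, $p=(40\sqrt{331}-608)/153\approx0.782590$.

Consider a vector in the kernel of the Jacobian. By (19), $d\zeta=d\tau=0$ forces $d\gamma_2=dq_2=0$. The equations $d\gamma_2=0$ and $d\lambda_2=0$ then determine $db_2$ and $dc_2$ from $dp_2$, so the vector is tangent to the curve (20). The root $p$ is simple, so $dR/dp\ne0$ along this curve, and the vector is zero.

It remains to check (iv). The vertices $V_j=(r,v,0)$ follow from the ratios $\rho$, the true slopes $m_j$ of the steps, and (16). For an ordinary step $j$ put $I_{ji}=|v(V_i)-m_jr(V_i)|$, $0\le i\le10$. The line of side $j$ can contain $\pm V_i$ only if $I_{ji}=I_{jj}$, and it contains $-V_j$ or $-V_{j+1}$ only if $I_{jj}=0$. The last column below shows the value $I_{ji}$, $i\ne j,j+1$, closest to $I_{jj}$. The last two columns are accurate to within $0.01$.

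| $j$ | $r(V_j)$ | $v(V_j)$ | $m_j$ | $I_{jj}$ | Closest other value |
|---|---|---|---|---|---|
| 0 | 1 | −96.913 | 0 | 96.91 | 96.83 |
| 1 | 7 | −96.913 | 2 | 110.91 | 103.91 |
| 2 | −7/3 | −115.579 | 1 | 113.25 | 103.91 |
| 3 | −28/3 | −122.579 | −7 | 187.91 | 131.91 |
| 4 | 49/36 | −197.440 | 56 | 273.66 | 275.55 |
| 5 | −98/495 | −284.750 | ∞ | | |
| 6 | −98/495 | −292.374 | 56 | 281.29 | 275.55 |
| 7 | −0.80171 | −326.183 | 68.326 | 271.41 | 271.22 |
| 8 | −0.33594 | −294.359 | 84.173 | 266.08 | 268.08 |
| 9 | 4.31147 | 96.829 | 0 | 96.83 | 96.91 |
| 10 | −1 | 96.829 | ∞ | | |

This settles the ordinary sides. The transverse sides lie on the lines $r=-98/495$ and $r=-1$, and the second column shows that each contains just two of the 22 points. ∎

**Lemma 3.** *Every nonempty open interval in $(0,\infty)$ contains the ratio $\tau/\sum_j\delta_j$ of some good half lap.*

*Proof.* We first parametrize balanced half laps analytically by the connected open set

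$$0<p_1<c_1,\qquad q_1>1,\qquad\beta_1>1/Y,\qquad p_2>0,\qquad\beta_2>1.\tag{21}$$

Note that $0<Y<1$ and $b_i=c_i(\beta_i-1)/(\beta_i+c_i)$. For fixed $\beta_2$ and $p_2$, the function $\lambda_2$ decreases from $\infty$ to $0$ on $0<c_2<p_2$, with negative derivative. So $\lambda=1$ determines $c_2$ analytically. Next, $\zeta=0$ gives $\ell=\gamma_2/\gamma_1>0$. Finally put $u=\ell q_2$. By (17) and (18), $-R$ decreases from $\infty$ to $0$ on $q_2>\max\{1,c_1/\ell\}$, with negative logarithmic derivative. So $R=-1$ determines $q_2$ analytically.

A half lap in this family is good when finitely many determinants, all analytic on (21), are nonzero. The half lap of Lemma 2 belongs to the family. Hence the good ones are dense. The ratio $\tau/\sum\delta_j$ is continuous on (21) and takes the value $0$, so it suffices to show that it is not bounded above.

Let $N\to\infty$ and take

$$\beta_1=\beta_2=N^3,\qquad c_1=N^{-1},\qquad p_1=N^{-4},\qquad q_1=N,\qquad p_2=N^2.$$

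We write $\asymp$ for equality up to positive factors bounded above and away from zero. We have $Y\to1$, $\gamma_1\to1$, $\gamma_0\to0$ and

$$\lambda_1=1+N^{-1}+O(N^{-2}),\qquad\lambda_2=(1+1/c_2)(1-c_2/N^2)(1+O(N^{-2})).$$

The product $\lambda_1\lambda_2$ is above $1$ at $c_2=N$ and below $1$ at $c_2=2N$. Thus $b_2\asymp c_2\asymp N$ and $b_1\asymp\gamma_2\asymp\ell\asymp N^{-1}$. For $q_2=\theta N^5$ with $\theta$ fixed and $N$ large, (17) and (18) give $-R\asymp\theta^{-2}$, with constants independent of $\theta$. The balanced half lap therefore has $q_2\asymp N^5$, $u\asymp N^4$ and $\tau\asymp N^4$. By the table of steps and (16), the orders of $\delta_0,\dots,\delta_{10}$ are

$$N^3,\ N^3,\ N,\ N^2,\ N^3,\ N^{-6},\ N^3,\ N,\ N,\ N^3,\ N^{-6}.$$

So $\tau/\sum\delta_j\asymp N$. ∎

*Proof of Theorem 3.* Lemmas 2 and 3 give a good half lap satisfying (iii) and (iv). Call its value of $\tau$ by the name $\tau_*$. We keep the parameters of its first piece fixed and perturb the rest of the construction.

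Introduce small numbers $\chi_5,\chi_{10}$. In steps 4 and 9, take the new direction $W$ to be the vector of $\operatorname{span}(S,A)$ with horizontal part $(\chi_5,1)$ and $(\chi_{10},1)$, respectively. As before, $y^TW=0$ determines $a_+$. In the transverse steps we again keep $a$ unchanged. The next direction is then the vector of $\operatorname{span}(W,K)$ with the same horizontal part as $S$, and so it still has the form $S-he_z$. All directions, gradients and gaps are smooth functions of the six unknowns $b_2,c_2,p_2,q_2,\chi_5,\chi_{10}$.

Put $r_j=(1+\omega_j)/a_j$. This fixes the lengths of the ordinary steps. For a transverse step, write (13) in the prescribed new basis of $g_{++}^\perp$. Its off-diagonal entry is an affine function of $\Lambda$, because $\delta_+$ is proportional to $\Lambda$. This function is not constant, because both coordinates of $W$ in that basis are nonzero. We take $\Lambda$ to be its zero, which depends smoothly on all the data and reduces to (14) when $\chi=\omega=0$. The $\delta_j$ remain positive by continuity.

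Six equations remain. Four of them require that $1/a_{11}=-1$, that the final gap be the prescribed $\lambda$, and that $G_{11}$ be the prescribed constant $-\tau$. The other two make the transverse steps agree with the values $r_j$:

$$\chi_j\Lambda_j-(\omega_{j+1}-\omega_j)/a_j=0,\qquad j=5,10.$$

At the unperturbed half lap, the only nonzero derivative of such an equation with respect to the six unknowns is the derivative $\Lambda_j$ with respect to $\chi_j$. The full Jacobian is thus block triangular, and it is nonsingular because the half lap is good. The implicit function theorem gives the unknowns as smooth functions of $\pi$, and (i) holds.

By Lemma 1 we obtain an exact run for every adapted $\hat H_0$. The same lemma shows that the three coefficients of $\hat H_0$ cease to matter after steps 0, 1 and 3, respectively. Hence $\hat H_{11}$ is a continuous function of $\pi$ alone. It is adapted to

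$$(1,0,-\tau-\lambda),\qquad(1,b_1,-\tau),\qquad(1,-1,-\tau),$$

which are $US_0$, $UA_0$ and $UK_0$. This proves (ii). ∎

## 3. Estimates

We now prove Theorems 4, 5, 1 and 2, in that order.

Let $\mathcal S^\mu$ be the class of smooth functions $F$, each defined for large real $\xi$, such that $F^{(l)}(\xi)=O(\xi^{\mu-l+\eta})$ for all $l\ge0$ and $\eta>0$. We use the same notation for vectors. The following rules are consequences of the Leibniz rule, the chain rule and the mean value theorem.

- Orders add under multiplication. Differentiation and the difference $F(\xi+1)-F(\xi)$ lower the order by one. If $\mu<-1$, integration from $\xi$ to $\infty$ raises it by one.
- If $\Psi$ is smooth near $\pi_*$, both $\pi$ and $\tilde\pi$ lie in $\pi_*+\mathcal S^{-1/2}$, and $\pi-\tilde\pi\in\mathcal S^\mu$, then $\Psi(\pi)-\Psi(\tilde\pi)\in\mathcal S^\mu$.
- If $F\in\mathcal S^\mu$ with $\mu<0$, then $\mathcal AF(\xi)=\sum_{l\ge0}\big(F(\xi+2l)-F(\xi+2l+1)\big)$ lies in $\mathcal S^\mu$, and $\mathcal AF(\xi)+\mathcal AF(\xi+1)=F(\xi)$.

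*Proof of Theorem 4.* Put $\nu=2$ in case (a) and $\nu=1$ in case (b).

**The scale.** By Cauchy's condensation test, $\sum_l2^lM_{2^l}^{-\nu}<\infty$. Choose a summable sequence $w_l\ge(l+1)^{-2}$ with $w_l2^{-l}M_{2^l}^\nu\to\infty$, and put

$$\varphi(\xi)=\sum_{l\ge0}\frac{w_l2^l}{(\xi+2^l)^2}.$$

This function is decreasing and integrable, is $O(1/\xi)$, and satisfies $|\varphi^{(l)}|\le(l+1)!\,\xi^{-l}\varphi$. For $2^l\le\xi\le2^{l+1}$ we have $\varphi(\xi)\ge w_l2^{-l}/9$. Consequently $1/\varphi=O(\xi\log^2\xi)$ and $\varphi(i)M_i^\nu\to\infty$. These bounds show that $\varphi^\theta\in\mathcal S^{-\theta}$ for every real $\theta$.

Define

$$\varepsilon=\varphi^{1/\nu},\qquad t(\xi)=\int_\xi^\infty\varphi\ \ \text{in case (a)},\qquad t(\xi)=\tau_*\int_\xi^\infty\varphi\ \ \text{in case (b)},$$

$$\lambda(\xi)=\frac{\varepsilon(\xi+1)}{\varepsilon(\xi)},\qquad\tau(\xi)=\frac{t(\xi)-t(\xi+1)}{\varepsilon(\xi)}.$$

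Recall that $\tau_*=0$ in case (a) and $\tau_*>0$ in case (b). In both cases

$$\varepsilon,\ \lambda-1,\ \tau-\tau_*\in\mathcal S^{-1/2},\qquad t'\in\mathcal S^{-1},\qquad1/t'\in\mathcal S^1,\qquad1/\varepsilon(i)=o(M_i).\tag{22}$$

**Chaining the half laps.** For the moment let $\omega=(\omega_1,\dots,\omega_{10})\in\mathcal S^{-1/2}$ be arbitrary, and evaluate the data of Theorem 3 at $\pi(\xi)=(\lambda,\tau,\omega)$. Let $T=T(\xi)$ be the linear map $(r,v,z)\mapsto(r,v,tr+\varepsilon z)$, so that $T(\xi+1)=T(\xi)U$. Put

$$X_j=T\hat x_j+d,\qquad\Gamma_j=\varepsilon T^{-T}\hat g_j,$$

where $d=(0,d_2,d_3)$ and

$$d_2=-v_{11}^*/2+\mathcal A(v_{11}^*-v_{11}),\qquad d_3=\mathcal A\big(\varepsilon(\tau-z_{11})\big).$$

Then $d(\xi)+d(\xi+1)=(0,-v_{11},\varepsilon(\tau-z_{11}))$. Together with (i), this gives

$$X_{11}(\xi)=-X_0(\xi+1),\qquad\Gamma_{11}(\xi)=-\Gamma_0(\xi+1).\tag{23}$$

The substitution

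$$(\hat x,\hat g,\hat H)\mapsto\big(\pm(T\hat x+d),\ \pm\varepsilon T^{-T}\hat g,\ \varepsilon^{-1}T\hat HT^T\big)$$

takes exact runs to exact runs. It preserves $\alpha$ and multiplies $\delta$ by $\varepsilon$. Apply it at each large integer $\xi=i$ with the sign $(-1)^i$. Start the first half lap with any adapted $\hat H_0$, and each later one with the matrix $\lambda U^{-1}\hat H_{11}U^{-T}$ of its predecessor, which is adapted by (ii). By (23) and $T(\xi+1)=T(\xi)U$, the half laps join into one exact run.

Since $\pi(i)\to\pi_*$, (ii) shows that each $\hat H_j$ has a positive definite limit as $i\to\infty$. Each of the eleven step lengths therefore has a positive limit. Also $\|T\|=O(1)$ and $\|T^{-1}\|=O(1/\varepsilon)$. For $k=11i+j$ we obtain

$$\|H_k\|=\|\varepsilon^{-1}T\hat H_jT^T\|=O(1/\varepsilon(i)),\qquad\|B_k\|=\|\varepsilon T^{-T}\hat H_j^{-1}T^{-1}\|=O(1/\varepsilon(i)),$$

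and both are $o(M_i)$ by (22).

**Function values.** Differentiating with respect to $\xi$ and using $a_jr_j=1+\omega_j$, we find

$$\Gamma_j^TX_j'=(1+\omega_j)t'+E_j,\qquad E_j=a_j(\varepsilon'z_j+d_3')+\varepsilon\,\hat g_j^T\big(\hat x_j'+(0,d_2',0)\big).$$

The rules above give $E_j\in\mathcal S^{-3/2}$. They also show that changing $\omega$ by an element of $\mathcal S^\mu$, with $\mu\le-1/2$, changes $E_j$ by an element of $\mathcal S^{\mu-3/2}$. For $0\le j\le10$ define

$$F_j(\xi)=t(\xi)-\int_\xi^\infty(\omega_jt'+E_j).$$

Then $F_j'=\Gamma_j^TX_j'$ and $F_j-t\in\mathcal S^{-1/2}$.

We now choose $\omega$ so that these values decrease at every step. Let $\eta_j=(\delta_0^*+\dots+\delta_{j-1}^*)/\Delta$, and define a map $\Phi$ by

$$\Phi(\omega)_j=(E_0-E_j+\eta_jt'')/t',\qquad1\le j\le10.$$

It maps $\mathcal S^{-1/2}$ into itself, and it turns a difference in $\mathcal S^\mu$, $\mu\le-1/2$, into a difference in $\mathcal S^{\mu-1/2}$. Take $\omega=\Phi(\Phi(0))$. Then $\omega-\Phi(\omega)\in\mathcal S^{-3/2}$, so

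$$F_j'-F_0'-\eta_jt''=t'\big(\omega_j-\Phi(\omega)_j\big)\in\mathcal S^{-5/2}.$$

Integrating from $\xi$ to $\infty$ gives

$$F_j-F_0-\eta_jt'\in\mathcal S^{-3/2}.$$

This is trivial for $j=0$. It also holds for $j=11$ if we put $F_{11}(\xi)=F_0(\xi+1)$, because $\eta_{11}=1$ and $F_0-t\in\mathcal S^{-1/2}$. Elements of $\mathcal S^{-3/2}$ are $o(|t'|)$. Hence, for $k=11i+j$ and $f_k=F_j(i)$,

$$f_k-f_{k+1}=\big(\delta_j^*/\Delta+o(1)\big)|t'(i)|,\qquad\delta_k=\big(\delta_j^*+o(1)\big)\varepsilon(i).$$

In case (a), $|t'|=\varepsilon^2$, and (4) follows. In case (b), $|t'|=\tau_*\varepsilon$, so $(f_k-f_{k+1})/\delta_k\to\tau_*/\Delta\in J$. This also implies (4), since $\delta_k\to0$.

**Smoothness at the polygon.** Up to remainders in $\mathcal S^{-1/2}$,

$$X_j=V_j+t\,r_j^*e_z,\qquad\Gamma_j=a_j^*(-t,0,1),\qquad F_j=t.\tag{24}$$

The function $t$ decreases to $0$ with $t'<0$, so we may use it as the parameter. By (22), the operator $d/dt=(1/t')\,d/d\xi$ maps $\mathcal S^{-1/2}$ into itself. All derivatives of the remainders with respect to $t$ therefore tend to $0$ as $t\downarrow0$. Extending the remainders by zero makes $X_j,\Gamma_j,F_j$ into $C^\infty$ functions near $t=0$. The identity $dF_j=\Gamma_j^TdX_j$ holds for $t\le0$ as well, because $a_j^*r_j^*=1$.

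The vertical component of $X_j$ has derivative $r_j^*\ne0$ at $t=0$, so it can serve as the parameter $z$. Let $z_{ij}$ be its value at $\xi=i$. Then (3) follows from (24), and the proof is complete. ∎

*Proof of Theorem 5.* At $x=X_j(z)$, equations (5) and (3) give

$$Q_j=F_j,\qquad\nabla Q_j=\Gamma_j+(F_j'-\Gamma_j^TX_j')e_z=\Gamma_j.$$

The function $f$ is even and equals $Q_j$ near $V_j$. Thus $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for large $k$.

The run does not depend on $C$, and $\|s_k\|$ is bounded away from zero. By (4) we can fix $C$ so that, for large $k$,

$$f_k-f_{k+1}>\frac{\delta_k^2}{2C\|s_k\|^2}.\tag{25}$$

The search lines converge to the lines through the sides of the polygon. For large $k$, the $k$th line therefore meets only the ball containing $x_k$ and the ball containing $x_{k+1}$. In either ball let $Q$ denote the local function, $Q_j(x)$ or $Q_j(-x)$. By (5), its second derivative in every horizontal unit direction is $2C$. Its Hessian is bounded and the search directions become horizontal. So, for large $k$, its second derivative along the line, with respect to arc length, is at least $C$ throughout the ball.

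In the ball of $x_{k+1}$, the derivative of $Q$ along the line vanishes at $x_{k+1}$. Hence $Q>f_{k+1}$ at all other points of the line in this ball.

In the ball of $x_k$, the derivative at $x_k$ is $-\delta_k/\|s_k\|$. Hence, along the line in this ball, (25) gives

$$Q\ge f_k-\frac{\delta_k^2}{2C\|s_k\|^2}>f_{k+1}.$$

By (6), $f$ is a convex combination of $Q$ and $1+\|x\|^2$ in each ball, and equals $1+\|x\|^2$ outside the balls. Since $f_{k+1}\to0$, we conclude that, for large $k$, $f>f_{k+1}$ at every point of the line except $x_{k+1}$. ∎

*Proof of Theorem 1.* The function (6) is $C^\infty$ and equals $1+\|x\|^2$ outside a compact set, so its level sets are bounded. Choose $k_0$ so large that for $k\ge k_0$ the conclusions of Theorem 5 hold, together with (2) in case (b). By induction, the BFGS method with global searches, started from $x_{k_0}$ and $H_{k_0}$, reproduces the run of Theorem 4. It fails because every $\Gamma_j(0)$ is nonzero.

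For large $k=11i+j$ we have $i\le k-k_0$. Thus the bound $o(M_i)$ implies the required bound after the iterates are renumbered from zero. Finally, the change of variables $x=H_{k_0}^{1/2}\tilde x$ makes the initial matrix the identity. It preserves the function values, $\alpha_k$ and $\delta_k$, and changes the norms of gradients and matrices by bounded factors. ∎

*Proof of Theorem 2.* Put $\nu=2$ for global searches and $\nu=1$ for Wolfe searches. Let $L$ be a Lipschitz constant for $\nabla f$ on the convex hull of the level set. In both cases $s_k^Ty_k\ge\theta\delta_k$ for a constant $\theta>0$.

We first show that

$$\sum\delta_k^\nu<\infty.\tag{26}$$

For Wolfe searches this follows from the sufficient decrease condition. For global searches, $\delta_k=s_k^Ty_k\le L\|s_k\|^2$, so the point $x_k+\delta_ks_k/(L\|s_k\|^2)$ lies between $x_k$ and $x_{k+1}$. Comparing $x_{k+1}$ with it gives $f(x_k)-f(x_{k+1})\ge\delta_k^2/(2L\|s_k\|^2)$. The steps are bounded, and (26) follows.

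Below, $C_1,C_2,C_3$ are positive constants. The matrices $B_{k+1}-y_ky_k^T/s_k^Ty_k$ and $H_{k+1}-s_ks_k^T/s_k^Ty_k$ are positive semidefinite. Since $\|y_k\|\le L\|s_k\|$, we get

$$\frac{\|y_k\|^2}{s_k^Ty_k}\le\min\{\|B_{k+1}\|,\,L^2\|H_{k+1}\|\}=O(M_{k+1}).$$

As in [10], we take the trace and the determinant of the update of $B_k$. For $k\ge1$ they give

$$\operatorname{tr}B_k+\sum_{j<k}\frac{\alpha_j\|g_j\|^2}{\delta_j}=\operatorname{tr}B_0+\sum_{j<k}\frac{\|y_j\|^2}{s_j^Ty_j}\le C_1kM_k,$$

$$(C_1kM_k)^n\ge\det B_k=\det B_0\prod_{j<k}\frac{s_j^Ty_j}{\alpha_j\delta_j}\ge\frac{\theta^k\det B_0}{\prod_{j<k}\alpha_j}.$$

The gradients are bounded away from zero. The first line and the inequality between arithmetic and geometric means therefore give $\prod_{j<k}(\alpha_j/\delta_j)\le(C_2M_k)^k$. Combining this with the second line,

$$\Big(\prod_{j<k}\delta_j\Big)^{1/k}\ge C_3M_k^{-1-n/k}.$$

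If $M_k\le2^k$, the right side is at least $2^{-n}C_3/M_k$. Carleman's inequality [4] states that $\sum_{k\ge1}(u_0\cdots u_{k-1})^{1/k}\le e\sum_{k\ge0}u_k$ for nonnegative $u_k$. With $u_k=\delta_k^\nu$ and (26), it shows that the sum of $M_k^{-\nu}$ over the indices with $M_k\le2^k$ is finite. The remaining indices contribute at most $\sum2^{-k}$. ∎
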